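# OPTIMAL SEQUENTIAL RANKING AND SELECTION UNDER UNKNOWN SAMPLING DISTRIBUTIONS WITH A STOCHASTIC DOMINANCE GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study ranking and selection (R&S) procedures that decide when to stop and that, whatever the sampling distributions, select a stochastically dominated alternative with probability at most $\delta$. This guarantees correct selection with probability $1-\delta$ whenever the best alternative dominates the others, as it does in an unknown stochastically ordered family. We show that no other unit-free expected-utility order admits such a guarantee. Under this guarantee, the optimal sample size for selecting the best is $T\log(1/\delta)$ to first order, where $T$ is determined by an isotonic Jensen–Shannon divergence. A tuning-free algorithm attains it almost surely as $\delta\to0$ whenever the means are finite and the largest is unique. Under dominance, we also bound its expected sample size for every $\delta$, with a remainder nearly linear in $T$ and with absolute constants. In regular ordered families with a monotone score, if the gaps have size $\Delta\to0$ and $\log(1/\delta)\gg\log^5(1/\Delta)$, no procedure that knows the family does better to first order.

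## 1 INTRODUCTION

In R&S, one samples $M\ge2$ alternatives in order to find the best (Bechhofer 1954). Alternative $x$ produces i.i.d. samples from an unknown distribution $F_x$ on $\mathbb R$, independently of the other alternatives. We call $F=(F_1,\dots,F_M)$ a configuration. A procedure consists of a sequential allocation strategy, a stopping time $\tau$ and a selection $\hat x$. We write $N_x^n$ for the number of samples of $x$ among the first $n$.

Glynn and Juneja (2004) derived the static allocation that maximizes the decay rate of the probability of incorrect selection (PICS). Chen and Ryzhov (2023) learn this allocation sequentially in a known family. Chen (2023) proposed the DDOA algorithm to learn it when the alternatives share an *unknown* family. That paper closes by asking for the optimal convergence rate of sequential strategies, and for strategies that attain it.

There are two obstacles. With a fixed budget, the static rate generally cannot be attained at every configuration (Degenne 2023; Goldberger 2026). For normal samples with unknown variances, every consistent strategy that learns the static allocation even has PICS exponent zero (Li and Wan 2026). With a stopping rule, exact optimal rates do exist (Chernoff 1959; Garivier and Kaufmann 2016). However, the nonparametric theory for means uses a known range or moment bound (Agrawal et al. 2020; Jourdan et al. 2022), because no error guarantee is possible for unrestricted distributions (Glynn and Juneja 2018).

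We answer the question for procedures with a stopping rule, without any such bound. Write $P\preceq Q$ if $P(U)\le Q(U)$ for every upper ray $U\subseteq\mathbb R$. Alternative $y$ *dominates* $x$ if $F_x\preceq F_y$ and $F_x\ne F_y$. It is *dominant* if it dominates all the others. A procedure is **$\delta$-valid** if
$$\mathbb P_F(\tau<\infty,\ \hat x\text{ is dominated})\le\delta\quad\text{for every configuration }F.$$
If there is a dominant alternative, this says that PICS $\le\delta$. That case covers distinct members of any location family, any scale family of positive variables and any monotone likelihood ratio family. If distribution functions cross, validity only excludes dominated selections.

We have three main results. First, stochastic dominance is the only expected-utility order, invariant under changes of units, for which a distribution-free guarantee of this kind is possible (Theorem 1).

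Second, we identify the optimal rate $1/T(F)$ for $\delta$-valid procedures that select the best, and attain it with Isotonic Data-driven Allocation (IDA) (Theorems 2–4). Almost sure optimality needs only finite means with a unique maximizer. If there is a dominant alternative, then for all $\delta,\varepsilon\in(0,1)$,
$$\mathbb E\tau\le(1+\varepsilon)\,T(F)\log\frac1\delta+\frac{C}{\varepsilon^2}\,T(F)\log^5\frac{2T(F)}{\varepsilon}.\tag{1}$$
Here $C$ depends on neither $M$ nor $F$, and no moments or densities are assumed.

Third, for close alternatives from a regular ordered family with a monotone score, and sufficiently high confidence, IDA matches the lower bound for procedures that know the family (Theorem 5).

We use several earlier ideas. Theorem 1 builds on the contamination argument of Bahadur and Savage (1956). The balancing rule comes from Chen and Ryzhov (2023), and Bandyopadhyay et al. (2024) proved its fixed-confidence version asymptotically optimal in known exponential families. Estimating only the rates at the current allocation follows Chen (2023). Our statistic is the classical likelihood ratio against a stochastic order (Brunk et al. 1966; Robertson and Wright 1981), and the large deviation efficiency of ranks goes back to Hájek (1974).

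Howard and Ramdas (2022) and Arnold et al. (2026) give sequential tests of dominance for two distributions, but do not determine an optimal allocation for this problem. Degenne and Serré (2026) study asymptotic rates for general identification problems. Jourdan and Degenne (2023) and Nguyen and Dam (2026) give finite-$\delta$ bounds for related algorithms in known families, with a fixed sampling share for the leader.

Section 2 derives the optimal rate. Section 3 presents IDA and proves its optimality. Section 4 compares it with procedures that know the family, and Section 5 concludes.

## 2 PRELIMINARIES

We write $Pu=\int u\,dP$ and $L=\log(1/\delta)$. Relative entropy is $\mathrm{KL}$, and $\mathrm{kl}$ is its Bernoulli version. Rays may be open or closed and include $\emptyset$ and $\mathbb R$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Guarantees That Are Possible under Unknown Distributions

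Let $\mathcal U$ be a set of nondecreasing real functions, not all constant, that is closed under $u(w)\mapsto u(cw+d)$ for $c>0$ and $d\in\mathbb R$. Write $P\preceq_{\mathcal U}Q$ if $Pu\le Qu$ for all $u\in\mathcal U$. Examples are the order of means and second-order dominance. Call $x$ *$\mathcal U$-inferior* if $F_x\preceq_{\mathcal U}F_y$ for some $y$, with strict inequality for some $u$.

**Theorem 1** Suppose $\preceq_{\mathcal U}$ differs from $\preceq$ on distributions with bounded support. Suppose a procedure selects a $\mathcal U$-inferior alternative with probability at most $\delta$ under every configuration with bounded supports. Then $\mathbb P_F(\tau<\infty)\le M\delta$ under every such configuration.

*Proof.* For a signed measure $\nu$ with bounded support and total mass zero, let $\bar\nu(w)=\nu((w,\infty))$. The measures with $\nu u\ge0$ for all $u\in\mathcal U$ form a convex cone. This cone is invariant under changes of units and contains every $\nu$ with $\bar\nu\ge0$.

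By hypothesis it contains a difference $\nu_0$ of two distributions with $\bar\nu_0<0$ somewhere. By right continuity and a change of units, we may assume that $\bar\nu_0\le-\kappa<0$ on $[-1,1]$ and $\bar\nu_0=0$ outside $[-r,r]$, where $r>1$.

Let $F$ be supported in $[-R,R]$. Fix $\varepsilon\in(0,1)$ and an integer $k\ge2/(\kappa\varepsilon)$. Define $\nu$ in the cone by
$$\bar\nu(w)=\frac1{k\kappa}\sum_{j=0}^{k-1}\bar\nu_0\Big(\frac{w}{Rr^j}\Big).$$
At each $w$ at most one term is positive. Hence $\bar\nu\le\varepsilon/2$ everywhere, $\bar\nu\le-1$ on $[-R,R]$, and $\bar\nu=0$ outside $[-Rr^k,Rr^k]$.

Choose $R'>Rr^k$ with $u(R')>u(-R')$ for some $u\in\mathcal U$, and let $D_\pm$ be the unit masses at $\pm R'$. Given $x\ne y$, let $F'$ agree with $F$ except that
$$F'_x=(1-\varepsilon)F_x+\varepsilon D_-,\qquad F'_y=(1-\varepsilon)F_y+\varepsilon D_+.$$
The measure $F'_y-F'_x-\nu-\frac\varepsilon2(D_+-D_-)$ has a nonnegative tail function. So $x$ is $\mathcal U$-inferior under $F'$, and
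$$(1-\varepsilon)^n\,\mathbb P_F(\tau\le n,\hat x=x)\le\mathbb P_{F'}(\tau\le n,\hat x=x)\le\delta.$$
Let $\varepsilon\to0$, then $n\to\infty$, and sum over $x$. ∎

We therefore work with $\delta$-validity. The following assumption defines the best alternative $x^*$. It is needed only for statements about efficiency.

**Assumption 1** Either some alternative $x^*$ is dominant, or all means are finite and have a unique maximizer $x^*$.

If both conditions hold, they give the same $x^*$. In subscripts we abbreviate $x^*$ to $*$.

### 2.2 An Expression for the Optimal Rate

For distributions $P,Q$ and $t>0$, let
$$E_t=\sup_U\{P(U)-tQ(U)\}-(1-t)_+,$$
where $U$ ranges over upper rays. For $t<1$ this equals $\sup_U\{tQ(U^c)-P(U^c)\}$. Thus $0\le E_t\le\min(1,t)$. For $a,b>0$ define
$$A(a,b)=\int_0^\infty\frac{ab^2E_t}{t(at+b)^2}\,dt,\qquad B(a,b)=\int_0^\infty\frac{a^2bE_t}{(at+b)^2}\,dt,$$
$$J(a,b)=A(a,b)+B(a,b)=\int_0^\infty\frac{ab}{at+b}\,\frac{E_t}{t}\,dt.\tag{2}$$
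Then $A=a\,\partial_aJ$ and $B=b\,\partial_bJ$. The function $J$ is homogeneous of degree one and extends continuously by zero to the axes. It vanishes if $P\preceq Q$. Otherwise $A,B>0$, and we write $s(a/b)=A(a,b)/B(a,b)$.

Put $p=a/(a+b)$, $q=1-p$, $m=pP+qQ$ and $g=p\,dP/dm$. Let $\phi:\mathbb R\to[0,1]$ be the isotonic regression of $g$, that is, a nondecreasing minimizer of $\int(g-\phi)^2dm$.

**Lemma 1**

(i) $A=(a+b)\int\phi\log\frac\phi p\,dm$ and $B=(a+b)\int(1-\phi)\log\frac{1-\phi}q\,dm$. Hence $J=(a+b)\int\mathrm{kl}(\phi,p)\,dm\le(a+b)\log2$.

(ii) There are $P'\preceq Q'$ with $a\,\mathrm{KL}(P\|P')+b\,\mathrm{KL}(Q\|Q')=J(a,b)$.

(iii) If $J>0$, then $s$ is nonincreasing, $\frac13\le s(1)\le3$, and $s(\rho/\lambda)\le\lambda^3s(\rho)$ for $\lambda\ge1$. In particular, $s\le81$ on $[\frac13,\infty)$.

(iv) $\min(a,b)J(1,1)\le J(a,b)\le2b\,[1+\log(1+a/b)]\,J(1,1)$.

*Proof.* Perturb $\phi$ to $\phi+\varepsilon1_U$, and to $\phi\pm\varepsilon\chi(\phi)$ with $\chi$ Lipschitz. These functions are nondecreasing for small $\varepsilon>0$, so minimality gives
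$$\int_U(g-\phi)\,dm\le0\ \text{ for all upper rays }U,\qquad \mathbb E_m[g\mid\phi]=\phi.\tag{3}$$
Consequently $\sup_U\int_U(g-c)\,dm=\int(\phi-c)_+dm$ for every $c$, with the supremum attained at $\{\phi>c\}$. Define distributions $P^\uparrow=(\phi/p)m$ and $Q^\uparrow=((1-\phi)/q)m$. It follows that
$$E_t=\int(dP^\uparrow-t\,dQ^\uparrow)_+-(1-t)_+.$$
For a smooth convex $f$ with $f(1)=0$, Taylor's formula represents the $f$-divergence as
$$D_f(P_1\|P_2)=\int_0^\infty f''(t)\Big[\int(dP_1-t\,dP_2)_+-(1-t)_+\Big]dt\tag{4}$$
(see Liese and Vajda 2006). Take any $p'\in(0,1)$, and put $q'=1-p'$ and $m'=p'P^\uparrow+q'Q^\uparrow$. Apply (4) to $f(t)=t\log\frac{t}{p't+q'}$ and to $f(t)=-\log(p't+q')$. This gives
$$A(p',q')=p'\,\mathrm{KL}(P^\uparrow\|m'),\qquad B(p',q')=q'\,\mathrm{KL}(Q^\uparrow\|m').\tag{5}$$
Taking $p'=p$ proves (i).

For (ii), let $dP'/dm=g/\phi$ and $dQ'/dm=(1-g)/(1-\phi)$, with $0/0=1$. By (3), both measures agree with $m$ on $\sigma(\phi)$, and the two weighted divergences equal the integrals in (i). A nonempty upper ray $U$ satisfies $\{\phi>c\}\subseteq U\subseteq\{\phi\ge c\}$ for $c=\inf_U\phi$. If $c\in\{0,1\}$, then $P'(U)=Q'(U)$. Otherwise
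$$P'(U)-Q'(U)=\frac1{c(1-c)}\int_U(g-\phi)\,dm\le0.$$

For (iii), (5) shows that $s(p'/q')$ is the ratio of $\mathrm{KL}(P^\uparrow\|m')/q'$ to $\mathrm{KL}(Q^\uparrow\|m')/p'$. By convexity of $\mathrm{KL}$, the first is nonincreasing in $p'$ and the second is nondecreasing. At $p'=\frac12$ the divergences are $\int f(\pm v)\,dm'$, where $v=dP^\uparrow/dm'-1\in[-1,1]$ and
$$f(v)=(1+v)\log(1+v)-v\in[v^2/3,\,v^2].$$
This bounds $s(1)$. The remaining inequality follows from
$$s(\rho)=\frac1\rho\cdot\frac{\int t^{-1}(\rho t+1)^{-2}E_t\,dt}{\int(\rho t+1)^{-2}E_t\,dt}.$$

The lower bound in (iv) follows from monotonicity and homogeneity. For the upper bound, use $ab/(at+b)\le2b/(1+t)$ on $t\ge1$. On $(0,1)$ the function $E_t/t$ is nondecreasing. Chebyshev's integral inequality therefore bounds that part of (2) by
$$b\log(1+a/b)\int_0^1\frac{E_t}t\,dt\le2b\log(1+a/b)\int_0^1\frac{E_t}{t(1+t)}\,dt.\qquad∎$$

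By (i), $J$ is the weighted Jensen–Shannon divergence after the likelihood ratio has been made monotone.

Under Assumption 1, let $A_x,B_x,J_x,s_x$ refer to the pair $(F_*,F_x)$. Each $J_x$ is positive. Define
$$T=T(F)=\min\Big\{\sum_yw_y:\ w\ge0,\ J_x(w_*,w_x)\ge1\text{ for all }x\ne x^*\Big\}.\tag{6}$$
Equivalently, $1/T=\max_\alpha\min_{x\ne x^*}J_x(\alpha_*,\alpha_x)$, where $\alpha$ ranges over the simplex.

Let $b_x(a)$ solve $J_x(a,b)=1$, on the open half-line of $a$ where all these solutions exist. Put
$$S(a)=\sum_{x\ne x^*}b_x(a),\qquad G(a)=\sum_{x\ne x^*}b_x(a)\,s_x\big(a/b_x(a)\big)=-aS'(a).$$
Each $b_x$ is decreasing, so $G$ is nonincreasing by Lemma 1(iii). A minimizer in (6) exists by compactness and minimizes $a+S(a)$. It is therefore unique, and is given by the total and individual balance conditions
$$w^*_*=a^*=G(a^*),\qquad w^*_x=b_x(a^*).\tag{7}$$
Write $\alpha^*=w^*/T$.

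We will also need $h_x=J_x(1,1)$ and $H=\sum_{x\ne x^*}1/h_x$. Lemma 1 gives $h_x\le2\log2$ and $1/h_x\le2w_x^*[1+\log(T/w_x^*)]$. The entropy of $\alpha^*$ is at most $\log M$, so
$$M\le3H\le6T\log(eM).\tag{8}$$
Lemma 1(i) also gives $T\ge1/\log2$.

**Theorem 2** Under Assumption 1, every $\delta$-valid procedure satisfies, for all $n$,
$$\mathbb E\min(\tau,n)\ge T\,\big[\mathbb P(\tau\le n,\ \hat x=x^*)\,L-\log2\big].$$

*Proof.* Let $w_y=\mathbb EN_y^{\min(\tau,n)}$, and let $\pi$ be the probability in the statement. Fix $x\ne x^*$ and $\varepsilon\in(0,1)$. Take $P'\preceq Q'$ from Lemma 1(ii) for $(F_*,F_x)$ with weights $(w_*+\varepsilon,w_x+\varepsilon)$.

Form $F'$ by replacing $F_*$ with $P'$ and $F_x$ with $(1-\varepsilon)Q'+\varepsilon Q''$, where $Q''$ is $Q'$ shifted right by one. Then $x^*$ is dominated under $F'$, so the same event has probability $\pi'\le\delta$ there. The chain rule and data processing, as in Kaufmann et al. (2016), give
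$$\sum_yw_y\mathrm{KL}(F_y\|F'_y)\ge\mathrm{kl}(\pi,\pi')\ge\pi L-\log2.\tag{9}$$
The left side is at most $J_x(w_*+\varepsilon,w_x+\varepsilon)-w_x\log(1-\varepsilon)$. Let $\varepsilon\to0$ and apply (6) and homogeneity. ∎

Thus $\delta$-valid procedures that select $x^*$ with probability tending to one have $\liminf_{\delta\to0}\mathbb E\tau/L\ge T$. They also cannot stop before $(1-\varepsilon)TL$ with probability tending to one.

## 3 MAIN RESULTS

### 3.1 Point Estimation of the Rates

Given $i$ samples from $P$ and $j$ from $Q$, let $\hat A$, $\hat B$ and $Z=\hat A+\hat B$ be $A(i,j)$, $B(i,j)$ and $J(i,j)$ for the two empirical distributions. Put $\hat s=\hat A/\hat B$, with $0/0=1$. By Lemma 1(i), these are computed by sorting the pooled sample and running one isotonic regression of its labels.

The first lemma controls false evidence.

**Lemma 2** If $P\preceq Q$, then for all $v>0$,
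$$\mathbb P\Big(\sqrt Z\ge\sqrt v+\sqrt{8\log(i+j+1)}\Big)\le e^{-v}.$$

*Proof.* Raising observations of the first sample cannot decrease the empirical $E_t$. Applying one nondecreasing map to both samples cannot increase it. By the quantile coupling, we may therefore assume that $P=Q$ is uniform.

Let $N=i+j$ and $p=i/N$. The sorted labels $\xi_1,\dots,\xi_N$ are distributed as i.i.d. Bernoulli$(p)$ variables conditioned on $\sum_r\xi_r=i$. This event has probability at least $1/(N+1)$. Also $Z=\sum_r\mathrm{kl}(\phi_r,p)$, where $\phi$ is the isotonic regression of $\xi$.

Fix $\lambda\in(0,1)$. For unconditioned i.i.d. labels, let $\omega_r=\mathbb E\exp\{\lambda r\,\mathrm{kl}(\bar\xi_r,p)\}$, where $\bar\xi_r$ is the mean of $r$ labels. The argument of Spitzer (1956) gives
$$\mathbb Ee^{\lambda\sum_r\mathrm{kl}(\phi_r,p)}=\sum_{k\ge1}\frac1{k!}\sum_{\substack{n_1+\dots+n_k=N\\ n_l\ge1}}\ \prod_{l=1}^k\frac{\omega_{n_l}}{n_l}.\tag{10}$$
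To see this, extend $\mathrm{kl}(\cdot,p)$ to a bounded continuous function and add small i.i.d. continuous noise to the labels. The regression has blocks of lengths $n_1,\dots,n_k$ exactly when the block means increase and every proper initial segment of each block has a larger mean than that block. Exactly one cyclic rotation of a block has the latter property, which gives the factors $1/n_l$. Symmetrizing over the order of the blocks gives $1/k!$. Letting the noise vanish proves (10).

Chernoff's bound gives $\mathbb P(r\,\mathrm{kl}(\bar\xi_r,p)\ge z)\le2e^{-z}$, so $\omega_r\le\gamma:=2/(1-\lambda)$. Hence (10) is at most the coefficient of $\zeta^N$ in $(1-\zeta)^{-\gamma}$, which is
$$\prod_{r=1}^N\Big(1+\frac{\gamma-1}r\Big)\le(N+1)^{\gamma-1}.$$
After conditioning, $\mathbb P(Z\ge z)\le(N+1)^\gamma e^{-\lambda z}$. Take $y=2\log(N+1)$, $\sqrt z=\sqrt v+2\sqrt y$ and $\lambda=1-\sqrt{y/z}$. The bound becomes $e^{-\sqrt{zv}}\le e^{-v}$. ∎

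The second lemma bounds the estimation error uniformly over distributions. We regard each alternative as having its own infinite stream of samples.

**Lemma 3** Let $n\ge\max(M,3)$ and $\ell=\log n$. There are an absolute constant $C_0\ge36$ and an event $\mathcal G_n$ of probability at least $1-2n^{-2}$ on which the following holds. For all $x\ne x^*$, $1\le i,j\le n$ and $\eta\in(0,1]$, the estimates from the first $i$ samples of $x^*$ and the first $j$ samples of $x$ satisfy
$$|\hat A-A_x(i,j)|+|\hat B-B_x(i,j)|\le\eta J_x(i,j)+C_0\ell^2/\eta.$$

*Proof.* Put $c=5\ell$, and let $\hat F_{y,k}$ be the empirical distribution of the first $k$ samples of $y$. Let $\mathcal G_n$ be the event that
$$k\,\mathrm{kl}(\hat F_{y,k}(U),F_y(U))\le c$$
for all $y$, all $k\le n$ and all upper and lower rays $U$.

For fixed $y$ and $k$, reduce to uniform samples and initial intervals. For each count $r\in\{0,\dots,k\}$, the set $\{v:k\,\mathrm{kl}(r/k,v)\le c\}$ is an interval. A violation with count $r$ implies a binomial tail event at one of its endpoints, which has probability at most $e^{-c}$. Therefore
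$$\mathbb P(\mathcal G_n^c)\le M\sum_{k\le n}2(k+1)n^{-5}\le2n^{-2}.$$
Since $\mathrm{kl}(v',v)\ge(\sqrt{v'}-\sqrt v)^2$, on $\mathcal G_n$ we have, for all $\varepsilon\in(0,1]$,
$$\hat F_{y,k}(U)\le e^\varepsilon F_y(U)+\frac{2c}{\varepsilon k},\qquad F_y(U)\le e^\varepsilon\hat F_{y,k}(U)+\frac{2c}{\varepsilon k}.\tag{11}$$

Consider the range $t=e^u>1$, and let $\kappa(u)=ij/(ie^u+j)$. Take $\eta\le\frac14$ and $\varepsilon=\eta\min(u,1)$. Then (11) gives
$$\hat E_{e^u}\le e^\varepsilon E_{e^{u-2\varepsilon}}+\frac{2c}{\varepsilon\kappa(u)}.\tag{12}$$
In the variable $u$, the kernels of $A$ and $B$ are $ij^2/(ie^u+j)^2$ and $i^2je^u/(ie^u+j)^2$. Each is at most $\kappa(u)\le ne^{-u}$ and has logarithmic derivative in $[-2,2]$.

The ranges $u<1/n$ and $u>\ell$ each contribute at most $1$ to either empirical integral. On the remaining range, the last term of (12) contributes at most $4c\ell/\eta$. After the substitution $u\mapsto u-2\eta\min(u,1)$, the first term contributes at most $e^{5\eta}/(1-2\eta)$ times the population integral over $t>1$.

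The range $t<1$ is the same after exchanging the two samples, the two kernels, and upper and lower rays. Thus $\hat A\le(1+C\eta)A_x+C\ell^2/\eta$, and likewise for $B$. By the symmetry of (11), these bounds also hold with empirical and population quantities exchanged. Rescaling $\eta$ completes the proof. ∎

### 3.2 The IDA Algorithm

Let $Z^n_{x,y}$ and $\hat s^n_{x,y}$ be the estimates at stage $n$, with $x$ supplying the first sample and $y$ the second. A large $Z^n_{x,y}$ is evidence against $F_x\preceq F_y$. Define
$$\beta(n,\delta)=\Big(\sqrt{\log(M/\delta)}+5\sqrt{\log(n+1)}\Big)^2.$$

**Algorithm 1** IDA Algorithm (ties are broken by index)

**Step 0:** Sample every alternative once and set $n=M$.

**Step 1:** Form the candidate set $\mathcal C^n=\{x:Z^n_{y,x}<36\log(n+1)\text{ for all }y\ne x\}$. If it has exactly one element, let the leader $l$ be that element. Otherwise let $l$ have the largest sample mean.

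**Step 2:** If $\min_{y\ne l}Z^n_{l,y}\ge\beta(n,\delta)$, stop and select $l$.

**Step 3:** If $\min_xN^n_x<\sqrt{n/M}$, choose the least sampled alternative (a *forced* step). Otherwise, if $|\mathcal C^n|\ge2$, choose the least sampled member of $\mathcal C^n$ (a *screening* step). In either case go to Step 5.

**Step 4:** If $\sum_{y\ne l}N_y^n\hat s^n_{l,y}>N_l^n$, choose $l$ (a *leader* step). Otherwise choose $\arg\min_{y\ne l}Z^n_{l,y}$ (a *challenger* step).

**Step 5:** Sample the chosen alternative, increase $n$ by one and go to Step 1.

Step 4 tests the empirical form of (7), so IDA never solves (6). The allocation does not depend on $\delta$. We may therefore run it indefinitely and define all the stopping times on one sample path.

### 3.3 Optimality of IDA

**Theorem 3** IDA is $\delta$-valid.

*Proof.* For each dominated $x$, fix one $y$ that dominates it. Apply Lemma 2 to this pair at all sample sizes $(i,j)$, with $v=\log(M(i+j)^3/\delta)$. Since $\sqrt3+\sqrt8<5$, selecting $x$ requires one of these events. Their total probability over all $x$ is at most $\delta\sum_{N\ge2}(N-1)N^{-3}<\delta$. ∎

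The main difficulty is that IDA balances noisy rates, and a sample once taken cannot be withdrawn. The next lemma shows that the total oversampling stays small. Its proof compares all stages with a single nearly optimal point on the curve $a\mapsto(a,(b_x(a))_x)$.

**Lemma 4** Let Assumption 1 hold, and let $n\ge\max(M,3)$, $n_0\ge M$, $\beta>0$ and $\varepsilon\in(0,1)$. Suppose $\mathcal G_n$ occurs and, at every stage $k\in[n_0,n)$:

(a) if the step is a screening step, then $x^*\in\mathcal C^k$;

(b) if it is a leader or challenger step, then $l=x^*$ and $\min_{x\ne x^*}Z^k_{*,x}\le\beta$.

Then
$$\sum_x(N_x^n-\beta w_x^*)_+\le\varepsilon\beta T+C\big(n_0+\sqrt{nM}+\varepsilon^{-2}T\ell^5\big).$$

*Proof.* Let $\eta=c_0\varepsilon/\log(3M)$ for a small absolute constant $c_0$, and let $K=C_0\ell^2/\eta^2$. At a given stage, write $N_y$, $Z_y=Z_{*,y}$, $\hat s_y=\hat s_{*,y}$ and $J_y=J_y(N_*,N_y)$. Sums over $y$ exclude $x^*$.

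Lemma 3 gives $|Z_y-J_y|\le\eta(J_y+K)$. So $Z_y\ge2K$ implies $J_y\ge K$. On the other hand, $Z_y<2K$ implies $J_y\le3K$, and then Lemma 1(iv) gives
$$\min(N_*,N_y)\le3K/h_y.\tag{13}$$
If $J_y\ge K$ and $N_y\le3N_*$, then $B_y\ge J_y/82$ by Lemma 1(iii). In that case Lemma 3 gives, for an absolute constant $C_1$,
$$|Z_y-J_y|\le2\eta J_y,\qquad|\hat s_y-s_y(N_*/N_y)|\le C_1\eta.\tag{14}$$

At a challenger step with leader $x^*$, we have $N_*\ge N_y\hat s_y$ for each $y$. Since $\hat s_y\ge\frac13$ whenever $N_y\ge N_*$, it follows that $N_y\le3N_*$. In the same way, (7) gives $b_y(a^*)\le3a^*$.

*Minor steps.* Call a step minor if it precedes $n_0$, is a forced or screening step, or is a challenger step with $\min_yZ_y<2K$. There are at most $\sqrt{nM}$ forced steps.

From stage $n_0$ on, (a) and (13) show that a screening step on $x\ne x^*$ has $N_x\le3K/h_x$. A screening step on $x^*$ has $N_*\le3K/h_y$ for another candidate $y$. A minor challenger step on $x$ has $N_x\le9K/h_x$. Let $d_x$ be one plus the number of minor steps on $x$. Then
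$$D:=\sum_xd_x\le C\big(n_0+\sqrt{nM}+KH\big).\tag{15}$$

*Other challenger steps.* Consider a challenger step on $x$ that is not minor. Then (14) holds for every $y$. Put $z=\min_yJ_y$ and $a=N_*/z$. Since $J_y(a,N_y/z)\ge1$, each $b_y(a)$ exists and is at most $N_y/z$. By (14) and the monotonicity of $s_y$,
$$a\ge\sum_y\frac{N_y}z\hat s_y\ge\sum_yb_y(a)\hat s_y\ge G(a)-C_1\eta S(a).$$
Thus
$$G(a)\le a+C_1\eta S(a),\qquad b_y(a)\le3a\ \text{ for all }y.\tag{16}$$

Because $x$ minimizes $Z_y$, (14) and (b) give $J_x(a,N_x/z)\le1+C\eta$ and $z\le(1+C\eta)\beta$. For $b\le3a$,
$$\frac{\partial\log J_x(a,b)}{\partial\log b}=\frac1{1+s_x(a/b)}\ge\frac1{82}.$$
Hence $N_x\le\beta'b_x(a)$, where $\beta'=(1+C_2\eta)\beta$ and $C_2$ is absolute.

Let $a_0$ be the smallest of $a^*$ and the finitely many values of $a$ arising in this way. Put $S_0=S(a_0)$. Then $a_0$ satisfies (16), and at every stage up to $n$,
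$$N_y\le\beta'b_y(a_0)+d_y\quad\text{for all }y\ne x^*.\tag{17}$$

*The point $a_0$ is nearly optimal.* We have
$$a^*=G(a^*)\le G(a_0)\le a_0+C_1\eta S_0,\qquad a^*\le T\le a_0+S_0\le3Ma_0.$$
Using $a_0\log(a^*/a_0)\le a^*-a_0$, we obtain
$$S_0-S(a^*)=\int_{a_0}^{a^*}\frac{G(a)}a\,da\le(a_0+C_1\eta S_0)\log\frac{a^*}{a_0}\le2C_1\eta S_0\log(3M).\tag{18}$$
In particular, $S_0\le2T$ if $c_0$ is small.

*Leader steps.* Consider a leader step from stage $n_0$ on at which $N_*\ge\beta'a_0+D$. The right side of (17) is then at most $3N_*$. The alternatives with $J_y<K$ have $N_y\le3K/h_y$ and $\hat s_y\le81$, so they contribute at most $243KH$ to $\sum_yN_y\hat s_y$. The others satisfy (14).

By Lemma 1(iii), the map $b\mapsto b\,s_y(N_*/b)$ is nondecreasing and $324$-Lipschitz on $(0,3N_*]$. With (17) and $N_*\ge\beta'a_0$, this gives
$$N_ys_y(N_*/N_y)\le\beta'b_y(a_0)\,s_y\big(a_0/b_y(a_0)\big)+324\,d_y.$$
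Summing and applying (16),
$$N_*<\sum_yN_y\hat s_y\le\beta'(a_0+2C_1\eta S_0)+C(D+KH).$$
Every other sample of $x^*$ is minor or is taken when $N_*<\beta'a_0+D$. So $N_*^n$ obeys the same upper bound with a larger $C$.

Combining this bound with (17), (18) and $a_0\le a^*$ yields
$$\sum_x(N_x^n-\beta w^*_x)_+\le C\eta\log(3M)\,\beta T+C(D+KH).$$
By (8), $KH\le C\varepsilon^{-2}T\ell^5$. The lemma follows from (15) once $c_0$ is small enough. ∎

**Theorem 4** Run IDA under Assumption 1.

(a) Almost surely, $\|N^n/n-\alpha^*\|_1=O(n^{-1/3}\log^{5/3}n)$ along the unstopped allocation, $\hat x=x^*$ for all sufficiently small $\delta$, and
$$\lim_{\delta\to0}\frac{\tau}{\log(1/\delta)}=T(F).$$

(b) If $x^*$ is dominant, then $\mathbb P(\hat x=x^*)\ge1-\delta$ and (1) holds for all $\delta,\varepsilon\in(0,1)$.

*Proof.* Suppose first that $x^*$ is dominant, and let $n\ge\max(M,3)$. Apply Lemma 2 with $v=5\log n$ to every pair $(F_y,F_*)$ and all sample sizes up to $n$. Since $\sqrt{10}+\sqrt8<6$, the event
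$$\mathcal H_n=\{x^*\in\mathcal C^k\text{ for all }k\in[\sqrt{nM},n]\}$$
has probability at least $1-n^{-2}$. When $x^*\in\mathcal C^k$, Step 4 can be reached only with $l=x^*$.

To prove (b), take $\varepsilon\le\frac14$. On $\mathcal G_n\cap\mathcal H_n\cap\{\tau>n\}$, Lemma 4 applies with $n_0=\sqrt{nM}$ and
$$\beta=\beta(n,\delta)\le(1+\varepsilon)L+C\ell/\varepsilon.$$
By (8), $C\sqrt{nM}\le\varepsilon n+C'T\ell/\varepsilon$. Since $\sum_xw_x^*=T$, we get
$$n\le(1+\varepsilon)^2TL+\varepsilon n+C\varepsilon^{-2}T\log^5n.$$
For $r\ge1$ we have $\log^5n\le C(n/r+\log^5r)$. Taking $r$ to be a large constant times $\varepsilon^{-3}T$ gives
$$n\le n_1:=(1+C\varepsilon)TL+C\varepsilon^{-2}T\log^5(2T/\varepsilon).$$
Therefore $\mathbb P(\tau>n)\le3n^{-2}$ for $n>\max(n_1,M,3)$. Also (8) implies $M\le CT\log(2T)$. Summing over $n$ and rescaling $\varepsilon$ proves (1). In particular $\tau<\infty$ almost surely, and Theorem 3 completes (b).

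For (a), we first show that condition (a) of Lemma 4, and the condition $l=x^*$ in Step 4, hold from some almost surely finite stage $n_0$. If $x^*$ is dominant, this follows by applying the Borel–Cantelli lemma to the complements of $\mathcal H_n$.

Otherwise, every $x$ has some $y$ with $F_y\not\preceq F_x$. There are at most $\sqrt{nM}$ forced steps before $n$. For large $n$, some stage in $[n/2,n)$ is therefore unforced, and $\min_xN_x^n\ge\sqrt{n/(2M)}$. By the strong law on a ray $U$ with $F_y(U)>F_x(U)$, the empirical $J(1,1)$ for $(y,x)$ is eventually bounded away from zero. Lemma 1(iv) gives $\liminf Z^n_{y,x}/\sqrt n>0$. So $\mathcal C^n$ is eventually empty, and the strong law for sample means makes $x^*$ the leader from some stage on.

Almost surely, $\mathcal G_n$ occurs for all large $n$. On that event, (6) and Lemma 3 let us take $\beta=(1+\varepsilon)n/T+C_0\ell^2/\varepsilon$ in Lemma 4. Since $\sum_x(N_x^n-n\alpha_x^*)=0$,
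$$\|N^n-n\alpha^*\|_1\le C\big(\varepsilon n+n_0+\sqrt{nM}+\varepsilon^{-2}T\ell^5\big).$$
The choice $\varepsilon=(T\ell^5/n)^{1/3}$ gives the stated rate.

Lemma 3 now gives $Z^n_{*,x}/n\to1/T$ for all $x\ne x^*$. In the dominant case this makes $\mathcal C^n=\{x^*\}$ eventually. So in both cases the leader is eventually $x^*$ at every stage. The stopping time is finite because $\beta(n,\delta)=o(n)$. It tends to infinity as $\delta\to0$ because $Z^n_{x,y}\le n\log2$. Hence $\hat x=x^*$ for small $\delta$, and comparing the stopping condition at $\tau-1$ and $\tau$ gives $\tau/L\to T$. ∎

## 4 ANALYTICAL ILLUSTRATION

Chen (2023) observed numerically that learning the distributions can cost little compared with knowing their family. We now make this comparison exactly for IDA.

For Bernoulli alternatives, $\phi=g$ and the mixture $m$ is again Bernoulli. By Lemma 1(i), $T(F)$ is then the characteristic time of Garivier and Kaufmann (2016). So IDA loses nothing to first order, whatever the gaps.

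For other families we consider close alternatives. Let $(P_\theta)$ be stochastically increasing, and differentiable in quadratic mean at $0$ with score $\psi$ and information $I=P_0\psi^2>0$. Let $\psi^\uparrow$ be the isotonic regression of $\psi$ in $L^2(P_0)$, and put $I^\uparrow=P_0(\psi^\uparrow)^2$. The integrals $\int_U\psi\,dP_0$ over upper rays are nonnegative and not all zero, so $I^\uparrow>0$.

Fix distinct $\theta_1,\dots,\theta_M$ with maximum $\theta_*$, let $F_x=P_{\Delta\theta_x}$, and define
$$\frac1{T_0}=\max_\alpha\min_{x\ne x^*}\frac{(\theta_*-\theta_x)^2}{2(1/\alpha_*+1/\alpha_x)}.$$

**Theorem 5** Let $\Delta\downarrow0$ and $\delta\to0$ with $\log^5(1/\Delta)=o(L)$.

(a) IDA satisfies $\mathbb E\tau\sim T_0L/(I^\uparrow\Delta^2)$.

(b) Suppose also that $\mathrm{KL}(P_{\Delta\theta}\|P_{\Delta\theta'})/\Delta^2\to I(\theta-\theta')^2/2$ for all $\theta,\theta'$. Consider any procedure that, within this family, selects the largest parameter with probability at least $1-\delta$ whenever it is unique. Then $\mathbb E\tau\ge(1-o(1))\,T_0L/(I\Delta^2)$.

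If $\psi$ is nondecreasing, then $I^\uparrow=I$ and the two expressions agree.

*Proof.* Fix $x\ne x^*$ and put $d=\theta_*-\theta_x$. Differentiability in quadratic mean implies $(P_{\Delta\theta}-P_0)/\Delta\to\theta\psi P_0$ in total variation. With $t=e^{\Delta u}$, the argument following (3) gives
$$\frac{E_t}\Delta\to\sup_U\int_U(d\cdot\psi-u)\,dP_0-(-u)_+=P_0(d\cdot\psi^\uparrow-u)_+-(-u)_+.$$
Since $P_0\psi^\uparrow=0$, this limit integrates over $u\in\mathbb R$ to $d^2I^\uparrow/2$.

Define $\bar E_t\ge E_t$ by taking the supremum over all Borel sets. Then $\bar E_t/\Delta$ has the same limit with $\psi$ in place of $\psi^\uparrow$, and that limit integrates to $d^2I/2$. By (4) with $f(t)=2(\sqrt t-1)^2$,
$$\int e^{-\Delta u/2}\,\frac{\bar E_{e^{\Delta u}}}\Delta\,du=\frac2{\Delta^2}\int\big(\sqrt{dF_*}-\sqrt{dF_x}\big)^2\to\frac{d^2I}2.$$
Also $ab/(at+b)\le\frac12\sqrt{ab/t}$. The generalized dominated convergence theorem applied to (2) therefore gives
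$$\frac{J_x(a,b)}{\Delta^2}\to\frac{ab}{a+b}\cdot\frac{d^2I^\uparrow}2.$$
The convergence is uniform on $[0,1]^2$, because these functions are monotone in each argument and the limit is continuous. Thus $\Delta^2T(F)\to T_0/I^\uparrow$. Part (a) follows from Theorems 2 and 4(b).

For (b), we may assume $\mathbb E\tau<\infty$. From any subsequence, extract a further one along which $\mathbb EN_y^\tau/\mathbb E\tau\to\alpha_y$ for all $y$. Move the parameters of $x^*$ and $x$ to $\Delta v$ and $\Delta v'$, where $v<v'$ and $v'\notin\{\theta_1,\dots,\theta_M\}$. The change of measure (9), with $n\to\infty$, gives
$$\limsup\frac L{\Delta^2\mathbb E\tau}\le\frac I2\big[\alpha_*(\theta_*-v)^2+\alpha_x(\theta_x-v')^2\big].$$
The infimum of the right side over $v$, $v'$ and $x$ is at most $I/T_0$. ∎

All these conditions, including the monotone score, hold for every regular one-parameter exponential family with a nondecreasing sufficient statistic. Examples are the normal location, Poisson, gamma scale and lognormal scale families.

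For a location family with finite information and variance $\sigma^2$, a sample $W\sim P_0$ satisfies $\mathrm{Cov}(\psi^\uparrow(W),W)\ge\mathrm{Cov}(\psi(W),W)=1$. Hence $I^\uparrow\ge1/\sigma^2$. In the regime of Theorem 5, IDA therefore needs no more samples, to first order, than an optimal procedure needs under normal noise with the same variance.

## 5 CONCLUSION

We have determined the optimal first-order sample size for selecting the best alternative under a distribution-free guarantee against dominated selections. IDA attains it without tuning or known bounds on the distributions. When the best alternative is dominant, the guarantee is the usual one on correct selection, and the expected sample size is controlled at every confidence level.

The results concern procedures that choose when to stop, and give no fixed-budget PICS exponent. When no alternative is dominant, IDA selects the largest mean in the limit $\delta\to0$, and Theorem 1 rules out a uniform guarantee for that selection. Two questions remain. One is the true order of the remainder in (1). The other is the optimal constant at fixed gaps when $M\ge3$ and validity is required only on totally ordered configurations.

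## REFERENCES

Agrawal, S., S. Juneja, and P. Glynn. 2020. "Optimal δ-Correct Best-Arm Selection for Heavy-Tailed Distributions". In *Algorithmic Learning Theory*, 61–110.

Arnold, S., Y. J. Choe, M. Scarsini, and I. Tsetlin. 2026. "Betting on Bets: Anytime-Valid Tests for Stochastic Dominance". *arXiv:2604.21851*.

Bahadur, R. R., and L. J. Savage. 1956. "The Nonexistence of Certain Statistical Procedures in Nonparametric Problems". *The Annals of Mathematical Statistics* 27(4):1115–1122.

Bandyopadhyay, A., S. Juneja, and S. Agrawal. 2024. "Optimal Top-Two Method for Best Arm Identification and Fluid Analysis". *arXiv:2403.09123*.

Bechhofer, R. 1954. "A Single-Sample Multiple Decision Procedure for Ranking Means of Normal Populations with Known Variances". *The Annals of Mathematical Statistics* 25(1):16–39.

Brunk, H. D., W. E. Franck, D. L. Hanson, and R. V. Hogg. 1966. "Maximum Likelihood Estimation of the Distributions of Two Stochastically Ordered Random Variables". *Journal of the American Statistical Association* 61:1067–1080.

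Chen, Y. 2023. "Data-Driven Optimal Allocation for Ranking and Selection under Unknown Sampling Distributions". In *Proceedings of the 2023 Winter Simulation Conference*.

Chen, Y., and I. O. Ryzhov. 2023. "Balancing Optimal Large Deviations in Sequential Selection". *Management Science* 69(6):3457–3473.

Chernoff, H. 1959. "Sequential Design of Experiments". *The Annals of Mathematical Statistics* 30(3):755–770.

Degenne, R. 2023. "On the Existence of a Complexity in Fixed Budget Bandit Identification". In *Conference on Learning Theory*.

Degenne, R., and G. Serré. 2026. "The Optimal Rates of Sequential Testing and Bandit Identification". *arXiv:2612.05673*.

Garivier, A., and E. Kaufmann. 2016. "Optimal Best Arm Identification with Fixed Confidence". In *Conference on Learning Theory*, 998–1027.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

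Glynn, P., and S. Juneja. 2018. "Selecting the Best System and Multi-Armed Bandits". *arXiv:1507.04564*.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". *arXiv:2607.11635*.

Hájek, J. 1974. "Asymptotic Sufficiency of the Vector of Ranks in the Bahadur Sense". *The Annals of Statistics* 2(1):75–83.

Howard, S. R., and A. Ramdas. 2022. "Sequential Estimation of Quantiles with Applications to A/B Testing and Best-Arm Identification". *Bernoulli* 28(3):1704–1728.

Jourdan, M., and R. Degenne. 2023. "Non-Asymptotic Analysis of a UCB-Based Top Two Algorithm". In *Advances in Neural Information Processing Systems*.

Jourdan, M., R. Degenne, D. Baudry, R. de Heide, and E. Kaufmann. 2022. "Top Two Algorithms Revisited". *arXiv:2206.05979*.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

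Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". *arXiv:2611.41669*.

Liese, F., and I. Vajda. 2006. "On Divergences and Informations in Statistics and Information Theory". *IEEE Transactions on Information Theory* 52(10):4394–4412.

Nguyen, N., and T. Q. Dam. 2026. "Sharp Non-Asymptotic Analysis of the Penalized Challenger in β-EB-TCI for Bernoulli Bandits". *arXiv:2610.01951*.

Robertson, T., and F. T. Wright. 1981. "Likelihood Ratio Tests for and against a Stochastic Ordering between Multinomial Populations". *The Annals of Statistics* 9(6):1248–1257.

Spitzer, F. 1956. "A Combinatorial Lemma and Its Application to Probability Theory". *Transactions of the American Mathematical Society* 82:323–339.
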